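\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\myparab}[1]{\medskip\noindent\textbf{#1} }

\begin{document}

\title{A Greedy Algorithm for the Diffusion of Networking Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network protocol becomes more attractive as more users can be reached through it, so a few early adopters may set off a network-wide upgrade. In Goldberg and Liu's model of this effect, a node adopts once doing so would place it in a large enough connected component of adopters. They proved that, on a connected graph with $n$ nodes, diameter $r$ and at most $\ell$ threshold values, the smallest set of early adopters that converts every node can be approximated within $O(r\ell\log n)$ in polynomial time.

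We give a short, self-contained proof of their theorem. The algorithm fixes a root and repeatedly seeds the shortest path from the root that produces the largest cascade. Its analysis consists of one lemma and the usual count for greedy set cover. It uses neither the linear program of the original proof nor the reductions behind the later, stronger bound of K\"onemann, Sadeghian and Sanit\`a.

\myparab{Keywords.} Greedy algorithms, approximation algorithms, diffusion processes, networks.
\end{abstract}

\section{Introduction}

Upgrades such as secure routing or IPv6 help two networks only if the networks along some route between them have upgraded too. The incentive to upgrade thus depends on distant parts of the Internet, and a sponsor who can pay for a few deployments must decide where they will start the widest cascade. Goldberg and Liu~\cite{GL} formalized this question and gave the first approximation algorithm for it. Their model differs from the threshold models for social networks~\cite{KKT}, where a node reacts only to its neighbors. They also showed that the size of the cascade is not a submodular function of the seeds, so the standard analysis of greedy seeding does not apply. In this paper we show that greedy seeding, done one path at a time, nevertheless attains their guarantee.

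\myparab{Model.} Let $G(V,E)$ be an undirected graph with $n\ge2$ nodes and finite diameter $r$; in particular, $G$ is connected. Each node $u$ has a threshold $\theta(u)\in\{2,\dots,n\}$. At first, the \emph{active} nodes are those of a \emph{seedset} $S\subseteq V$. When $X$ is the set of active nodes, a node $u\notin X$ may \emph{activate} if its connected component in $G[X\cup\{u\}]$ has at least $\theta(u)$ nodes. Active nodes stay active, and the cascade continues until no node can activate. The seedset is \emph{feasible} if all nodes end up active. The problem of~\cite{GL} is:

\begin{quote}\em
Find a feasible seedset for $\{G,\theta\}$ with as few nodes as possible.
\end{quote}

\noindent We write $\opt$ for the minimum size. Since thresholds are at least $2$, a node needs an active neighbor in order to activate. In particular $\opt\ge1$.

\subsection{Our results.}

We prove the main theorem of Goldberg and Liu~\cite[Theorem~1.1]{GL}, with a deterministic algorithm and an explicit bound.

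\begin{theorem}[Main result]\label{thm:main}
Let $G$ be a connected graph with $n\ge 2$ nodes and diameter $r$, and let $\theta:V\to\{2,\dots,n\}$ take at most $\ell$ values. The deterministic algorithm \textsc{Greedy} of Section~\ref{sec:alg} runs in polynomial time and returns a feasible seedset $S$ with
\[
|S|\;\le\;1+r\ell\,\lceil \opt\cdot\ln n\rceil\;=\;O(r\ell\log n\cdot\opt).
\]
\end{theorem}

\myparab{Relationship to earlier proofs.}
Goldberg and Liu first show that, at the cost of a factor of $2$, one may restrict attention to activation sequences whose active set is always connected. They encode these sequences as an integer program, strengthen it with flow constraints, and round its relaxation by coupled sampling and rejection sampling.

The closest work to ours is that of K\"onemann, Sadeghian and Sanit\`a~\cite{KSS}, who obtain the better ratio $O(\min\{r,\ell\}\log n)$ by combinatorial means. Starting from connected activation sequences, they give two reductions, either of which implies the Goldberg--Liu theorem.\footnote{This outline of the proofs in~\cite{KSS} is from memory. No argument below depends on it.} The ratio $O(\ell\log n)$ rests on an algorithm for the quota-constrained node-weighted Steiner tree problem. For the ratio $O(r\log n)$, they define an auxiliary objective with one truncated reachability count per threshold, prove that it is submodular, apply Wolsey's theorem on submodular set cover~\cite{Wolsey}, and convert the cover into a feasible seedset.

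Our proof has no second optimization problem. The algorithm maximizes the size of the actual cascade and stops when all nodes are active, so its output is feasible by construction. The analysis compares each step directly with an optimal cascade, connected or not. This removes the need for connected activation sequences, for an auxiliary objective and its submodularity, and for converting solutions back into seedsets. No outside result is invoked.

\myparab{Ideas we borrow.}
Choosing seeds greedily by their influence is the method of Kempe, Kleinberg and Tardos~\cite{KKT}. Paying a factor of $r$ to connect the seeds by shortest paths comes from the \textsc{Glue} procedure of~\cite{GL}. The view of each threshold as a covering requirement is due to~\cite{KSS}, and our final count is the classical one for greedy set cover~\cite{Johnson,Lovasz}. What we add is Lemma~\ref{lem:progress}, which shows that the size of the cascade is itself a good enough guide.

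\myparab{Dependencies on $r$, $\ell$, and $\log n$.}
Goldberg and Liu show that the problem is as hard to approximate as set cover, even for constant $r$ and $\ell$. They also show that an algorithm returning connected seedsets, as ours does, must lose a factor of $\Omega(r)$ in the worst case. Other algorithms can avoid the factor $\ell$ or the factor $r$~\cite{KSS}. We do not claim that improvement for \textsc{Greedy}.

\myparab{Organization.}
Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Appendix~\ref{apx:example} gives an example that the proof does not use.

\section{Connected seedsets \& formulating the algorithm}\label{sec:alg}

\myparab{The influence function.}
Let $A(S)$ be the final active set of the cascade from $S$, and let $f(S)=|A(S)|$. Having more active nodes never prevents an activation, so a cascade that starts inside the final set of another cascade never leaves that set. Hence $A(S)$ does not depend on the order of activations, and $S\subseteq S'$ implies $A(S)\subseteq A(S')$. We can compute $f(S)$ in polynomial time by simulation.

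\myparab{Connected seedsets.}
Call a nonempty set of nodes \emph{connected} if it induces a connected subgraph. If $S$ is connected then so is $A(S)$, because each node that activates has an active neighbor. An inactive neighbor of $A(S)$ would therefore lie in a component of $f(S)+1$ nodes, and yet it does not activate. Thus, for connected $S$,
\begin{equation}\label{eq:stuck}
u\notin A(S)\ \text{ and $u$ has a neighbor in $A(S)$}\quad\Longrightarrow\quad \theta(u)>f(S)+1 .
\end{equation}

\myparab{The algorithm.}
Fix any root $\rho\in V$. For each $v\in V$, let $P_v$ be the node set of a fixed shortest path from $\rho$ to $v$, endpoints included.

\begin{center}
\begin{tabular}{rl}
\multicolumn{2}{l}{\textsc{Greedy}$(G,\theta)$}\\
1 & $S\gets\{\rho\}$\\
2 & \textbf{while} $f(S)<n$\\
3 & \qquad Choose $v\in V$ maximizing $f(S\cup P_v)$, and set $S\gets S\cup P_v$.\\
4 & \textbf{return} $S$
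\end{tabular}
\end{center}

\noindent A \emph{round} is one execution of line 3. The set $S$ always contains $\rho$ and is connected, and each round adds at most $r$ nodes to it.

\section{Why the greedy algorithm works.}\label{sec:analysis}

We measure progress toward the first threshold that the current cascade is too small to meet.

\begin{definition}[Next threshold]
For a connected seedset $S$ with $f(S)<n$, let
\[
\nxt(S)=\min\{\theta(u): u\in V,\ \theta(u)>f(S)+1\},\qquad \gap(S)=\nxt(S)-1-f(S).
\]
\end{definition}

\noindent Since $G$ is connected, some node outside $A(S)$ has a neighbor in $A(S)$, so the minimum exists by~\eqref{eq:stuck}. Note that $1\le\gap(S)<n$.

\begin{lemma}[Progress lemma]\label{lem:progress}
If $S$ is a connected seedset with $\rho\in S$ and $f(S)<n$, then some node $v$ satisfies
\[
f(S\cup P_v)-f(S)\;\ge\;\gap(S)/\opt .
\]
\end{lemma}

\begin{proof}
Let $S^*$ be an optimal seedset. We try each of its nodes separately and collect the results:
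\[
U=\bigcup_{v\in S^*}A(S\cup P_v).
\]
We claim that $|U|\ge\nxt(S)-1$. This is clear if $U=V$. Otherwise, run the cascade from $S^*$, one node at a time. It starts inside $U$ and reaches all of $V$, so there is a first node $u\notin U$ to activate. At that moment all active nodes lie in $U$. Hence $\theta(u)\le|U|+1$, and $u$ has a neighbor in $A(S\cup P_v)$ for some $v\in S^*$. Applying~\eqref{eq:stuck} to the connected seedset $S\cup P_v$ gives
\[
\theta(u)>f(S\cup P_v)+1\ge f(S)+1 .
\]
Therefore $\nxt(S)\le\theta(u)\le|U|+1$, as claimed.

Every set $A(S\cup P_v)$ contains $A(S)$, so
\[
\sum_{v\in S^*}\bigl(f(S\cup P_v)-f(S)\bigr)\;\ge\;|U|-f(S)\;\ge\;\gap(S).
\]
The sum has $\opt$ terms, and its largest term gives the required node.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:progress}, every round increases $f(S)$. So \textsc{Greedy} stops with a feasible seedset after fewer than $n$ rounds, each of which simulates $n$ cascades.

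Group the rounds into \emph{phases} according to the value of $\nxt(S)$ at the start of the round. There are at most $\ell$ phases, and the rounds of a phase are consecutive because $\nxt(S)$ never decreases. Consider a phase of $m$ rounds, and let $g_1,\dots,g_m$ be the values of $\gap(S)$ at their starts. Within the phase, the gap falls by exactly as much as $f(S)$ rises. The lemma and the greedy choice thus give $g_{i+1}\le(1-1/\opt)\,g_i\le e^{-1/\opt}g_i$ for $i<m$. Hence
\[
1\;\le\;g_m\;<\;n\,e^{-(m-1)/\opt},
\]
so $m\le\lceil\opt\cdot\ln n\rceil$. The algorithm starts with one seed and adds at most $r$ per round, so $|S|\le1+r\ell\lceil\opt\cdot\ln n\rceil$.
\end{proof}

\appendix

\section{Supplement: Why progress is measured to the next threshold}\label{apx:example}

If $f$ were submodular, Lemma~\ref{lem:progress} would hold with $n-f(S)$ in place of $\gap(S)$. The following example shows that this stronger statement is false, and that the lemma can hold with equality.

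Let $k\ge2$ and $q\ge1$. Attach to the root $\rho$ a set of $q$ leaves and $k$ paths $\rho,a_i,b_i$, so that $n=2k+q+1$. Give the $q$ leaves threshold $2k+2$, and set $\theta(\rho)=\theta(b_i)=2$ and $\theta(a_i)=n$. If neither $a_i$ nor $b_i$ is a seed, each waits for the other forever. Since $\{a_1,\dots,a_k\}$ is feasible, $\opt=k$.

For $S=\{\rho\}$ we have $f(S)=1$, $\nxt(S)=2k+2$ and $\gap(S)=2k$. The best single path gains exactly $2=\gap(S)/\opt$ nodes. The $k$ paths $P_{a_i}$ together gain $2k+q$ nodes, where $q$ is arbitrarily large. These extra $q$ nodes activate only once the gap has been closed.

\end{document}
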